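\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathrm{E}}
\newcommand{\hE}{\hat{\mathrm{E}}}
\newcommand{\hL}{\hat{L}}
\newcommand{\hb}{\hat{\beta}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Od}{\mathrm{O}_d}
\newcommand{\eps}{\epsilon}
\newcommand{\qs}{q^{(s)}}
\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}

\title{Why first-order bounds suffice for boosting distinguishers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alvarez-Melis, Garg and Kalai proved that repeatedly reweighting a language
model against a next-token distinguisher yields, in polynomial time, a model
that the distinguisher cannot tell from the training corpus. We give a simpler
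proof. When a reweighting is applied gradually, the log-loss per token falls at
a rate equal to the distinguisher's current advantage, and that advantage falls
at rate at most one. The progress made in a round is therefore at least the
area of a triangle. The argument needs no Taylor estimate, second moment or
inequality for the logarithm, and the only bound it uses on a partition
function is $Z\le 1$. It gives the original number of rounds, with the same
constant, and a slightly smaller running time.
\end{abstract}

\section{Introduction}

Suppose one has a language model $q$, a corpus, and a test $g$ with scores in
$[0,1]$ that rates the model's next tokens as more suspicious than the true
ones, by an average margin of $b$. A natural repair is to multiply each
next-token probability by $e^{-bg}$, renormalize, and look for another test.
The main theorem of Alvarez-Melis, Garg and Kalai \cite[Theorem~1]{AGK} says
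that this process ends quickly, however the tests are chosen. If sequences have
length $N$ and the initial log-loss is $L_0$, then a test with margin below
$\eps$ is reached after at most $2L_0/(N\eps^2)$ repairs, each of which takes
polynomial time. This supports their thesis that adversarial training on text
is an indirect way to raise likelihood.

The work in their proof lies in showing that one repair lowers the log-loss by
$Nb^2/2$ \cite[Lemma~3 and Appendix~A]{AGK}. They expand the losses before and
after the repair, add and subtract a conditional mean to make the margin
appear, and are left with an error term containing a log-partition function.
They bound that term by linearizing the logarithm, expanding the exponential
to second order, and bounding a second moment.

\subsection{How fast can an advantage disappear?}

We avoid the error term by raising the strength $s$ of the repair continuously
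from $0$ to $b$ and following the margin, or \emph{advantage}, along the way.
The advantage is exactly the rate at which the log-loss per token falls. It
cannot disappear quickly, because at strength $s$ every token still has at
least a $1-s$ fraction of its probability. So the rate is at least $b-s$, and
the gain per token is at least $\int_0^b(b-s)\,ds=b^2/2$.

\smallskip
\textbf{Contributions}. This note provides:
\begin{itemize}
\item a self-contained proof of the theorem of \cite{AGK} whose only analytic
inequality is $e^{-r}\ge 1-r$, and
\item a running-time bound that is linear in the vocabulary size, where the
original bound is quadratic.
\end{itemize}

\textbf{Organization}. Section~\ref{sec:related} credits earlier work, and
Section~\ref{sec:illustration} gives a small example. The complete proof
consists of the two observations in Section~\ref{sec:tilt} and the count in
Section~\ref{sec:reduction}. Section~\ref{sec:discussion} compares it with the
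alternatives.

\section{Related Work}\label{sec:related}

\textbf{Distinguishers for language models}. The setting, algorithm and theorem
are due to \cite{AGK}. That paper also records the classical fact that, in a
log-linear family, the gradient of the KL divergence is the vector of
advantages \cite[Observation~1]{AGK}, though its proof of the theorem does not
use this. Our Observation~\ref{obs:slope} is the next-token form of that fact.
Cao and Vempala \cite[Lemma~1]{CV} build on the argument of \cite{AGK} to
handle windows of $k$ tokens, with a gain of $Nb^2/(4k)$ per round.

\smallskip
\textbf{Boosting and multiplicative weights}. At each prefix the repair is an
exponential-weights update. Such updates are usually analyzed by bounding the
log-partition function, either through convexity \cite{FS} or through
Hoeffding's lemma \cite{CL}. Boosting against tests also underlies boosted
density estimation \cite{GE,CN} and constructions of indistinguishable
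simulators and predictors \cite{TTV,DLLT}.

\smallskip
\textbf{Continuous time and stability}. The closest work in method is that of
Sorin \cite{Sorin}, who analyzes exponential weights by comparison with a
continuous-time interpolation. Kwon and Mertikopoulos \cite[Theorem~5.1]{KM}
extend this to mirror descent, and control the drift within a step by strong
convexity. Integrating a slope that changes slowly is also how one proves the
descent lemma of smooth optimization \cite{Nesterov}. The idea that a small
update leaves most of a distribution in place is familiar from the stability
arguments of Kalai and Vempala \cite{KV}. None of these devices is new here.
Our point is that interpolation, together with the crudest one-sided stability
bound, already gives the theorem of \cite{AGK} with no loss in the constant.

\section{Illustration: one overused word}\label{sec:illustration}

Take sequences of length one. Suppose some word has probability $u$ under the
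model but frequency $v<u$ in the corpus, so that the test which flags this word
has advantage $b=u-v$. Lowering the word's logit by $s$ changes its probability
to
\[
u_s=\frac{ue^{-s}}{1-u+ue^{-s}}\;\ge\; ue^{-s}\;\ge\; u-s .
\]
The log-loss changes by $vs+\log(1-u+ue^{-s})$, whose derivative is $-(u_s-v)$.
Thus the loss falls at a rate equal to the remaining overuse $u_s-v$, and this
is at least $b-s$. The general case is the same calculation, averaged over
prefixes.

\section{Log-loss and advantage under gradual reweighting}\label{sec:tilt}

Let $\cV$ be a vocabulary of $n$ tokens and $\cS$ a corpus of $m$ sequences in
$\cV^N$. A \emph{language model} $q$ specifies a distribution $q(\cdot\mid h)$
on $\cV$ for each prefix $h$ of length less than $N$, and
$q(x)=\prod_j q(x_j\mid x_1,\dots,x_{j-1})$. A \emph{distinguisher} is a
function $g:\bigcup_{j=1}^N\cV^j\to[0,1]$. Write $\hE$ for the average over the
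$mN$ positions in the corpus, where $y$ denotes the token at a position and $h$
the prefix before it. The log-loss and the generalized training advantage of
\cite{AGK} are then
\[
\hL(q)=-N\,\hE\bigl[\log q(y\mid h)\bigr]\ge 0,
\qquad
\hb(g,q)=\hE\bigl[\E_{w\sim q(\cdot\mid h)}\,g(h,w)-g(h,y)\bigr].
\]

Fix a distinguisher $g$ and a model $q$ of finite log-loss. For $s\ge0$ define
\begin{equation}\label{eq:tilt}
\qs(w\mid h)=\frac{q(w\mid h)\,e^{-sg(h,w)}}{Z_s(h)},
\qquad
Z_s(h)=\sum_{w\in\cV}q(w\mid h)\,e^{-sg(h,w)} .
\end{equation}
Then $q^{(0)}=q$. Positive probabilities stay positive, so every $\qs$ has
finite log-loss.

\begin{observation}\label{obs:slope}
$\dfrac{d}{ds}\hL(\qs)=-N\,\hb(g,\qs)$.
\end{observation}
\begin{proof}
By \eqref{eq:tilt}, at each corpus position,
\[
\frac{d}{ds}\log\qs(y\mid h)
=-\frac{\partial_s Z_s(h)}{Z_s(h)}-g(h,y)
=\E_{w\sim\qs(\cdot\mid h)}\,g(h,w)-g(h,y).
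\]
Apply $-N\hE$ to both sides.
\end{proof}

\begin{observation}\label{obs:stable}
$\hb(g,\qs)\ge\hb(g,q)-s$.
\end{observation}
\begin{proof}
Since $Z_s(h)\le1$ and $e^{-sg}\ge 1-sg\ge 1-s$, we have
$\qs(w\mid h)\ge(1-s)\,q(w\mid h)$. Multiplying by $g(h,w)\in[0,1]$ and summing
over $w$ gives
\[
\E_{w\sim\qs(\cdot\mid h)}\,g(h,w)\;\ge\;\E_{w\sim q(\cdot\mid h)}\,g(h,w)-s .
\]
Subtract $g(h,y)$ and apply $\hE$.
\end{proof}

\section{The polynomial-time reduction}\label{sec:reduction}

Let $\Od$ be any oracle that maps models to distinguishers. A model $q$ is
\emph{$\eps$-indistinguishable from $\cS$ by $\Od$} if the distinguisher $g$
returned for it satisfies $\hb(g,q)\le\eps$. Algorithm~\ref{alg:boost} is the
algorithm of \cite{AGK}, with the update written prefix by prefix as in their
Lemma~3 and their analysis. (Appendix~\ref{app:update} explains why their
pseudocode must be read this way.)

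\begin{algorithm2e}[ht]
\caption{Boosting with next-token distinguishers \cite{AGK}.}\label{alg:boost}
\DontPrintSemicolon
\KwIn{model $q_0$, corpus $\cS$, oracle $\Od$, threshold $\eps$.}
\For{$t=0,1,2,\dots$}{
  $g_t\gets\Od(q_t)$ and $b_t\gets\hb(g_t,q_t)$\;
  \lIf{$b_t<\eps$}{\Return $q_t$}
  $q_{t+1}(w\mid h)\propto q_t(w\mid h)\,e^{-b_tg_t(h,w)}$,
  normalized over $w\in\cV$\;
}
\end{algorithm2e}

We count costs as in \cite{AGK}. An oracle call, including any queries it makes
to the model, takes time $T_d$. One evaluation of a distinguisher takes time
$T_g\ge1$. Arithmetic operations, exponentials and reading a next-token
probability of $q_0$ take unit time.

\begin{theorem}\label{thm:main}
Let $\eps>0$ and let $q_0$ be a language model with log-loss $L_0<\infty$.
Algorithm~\ref{alg:boost} makes at most $K=2L_0/(N\eps^2)$ updates and returns
a model that is $\eps$-indistinguishable from $\cS$ by $\Od$. If $K<1$, it
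returns $q_0$ in its first round. Otherwise its running time is
\[
O\Bigl(\frac{L_0}{\eps^2}\Bigl(\frac{T_d}{N}+nmT_g\Bigr)\Bigr).
\]
\end{theorem}

\begin{proof}
Consider a round that makes an update, and take $q=q_t$ and $g=g_t$ in
\eqref{eq:tilt}, so that $q_{t+1}=q^{(b_t)}$. By
Observations~\ref{obs:slope} and~\ref{obs:stable},
\[
\hL(q_t)-\hL(q_{t+1})
=N\int_0^{b_t}\hb(g_t,\qs)\,ds
\;\ge\;N\int_0^{b_t}(b_t-s)\,ds
=\frac{Nb_t^2}{2}\;\ge\;\frac{N\eps^2}{2}.
\]
The log-loss starts at $L_0$ and is never negative, so there are at most $K$
updates. The algorithm therefore stops, and when it does, $b_t<\eps$ as
required.

For the running time, represent $q_t$ by $q_0$ and the list $(b_i,g_i)_{i<t}$,
and keep the values $q_t(w\mid h)$ at the corpus positions in an $mN\times n$
table. A round calls the oracle once and evaluates $g_t$ once per entry. It
then computes $b_t$, the normalizer of each row and the new table with $O(1)$
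operations per entry. So a round costs $O(T_d+NnmT_g)$, and if $K\ge1$ there
are at most $K+1\le2K$ rounds.
\end{proof}

The bound stated in \cite{AGK} is
$O\bigl(\eps^{-2}L_0(T_d/N+nT_g(m+n))\bigr)$, which Theorem~\ref{thm:main}
implies. The $n^2$ term disappears simply because each row is normalized once.
The case $K<1$ is listed separately because one round is needed even when
$L_0=0$, a cost that the original bound leaves implicit.

The output is also efficient to use away from the corpus. For every prefix $h$,
\[
q_t(w\mid h)\propto q_0(w\mid h)\exp\Bigl(-\sum_{i<t}b_i\,g_i(h,w)\Bigr),
\]
so a next-token distribution can be computed in time $O(n+ntT_g)$.

\section{Discussion and conclusions}\label{sec:discussion}

Every proof of the theorem that we know divides the initial loss by the
progress per round. The proofs differ in the estimates they need to establish
that progress.

\begin{center}
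\begin{tabular}{@{}p{0.32\linewidth}p{0.62\linewidth}@{}}
\toprule
Route & Estimates needed\\
\midrule
Original proof \cite{AGK} &
$\log r\le r-1$; the Taylor bound $e^{-r}\le1-r+r^2/2$; a second-moment
bound\\[3pt]
Hoeffding's lemma \cite{CL} &
a bound on the second derivative of a log-partition function; Taylor's
theorem\\[3pt]
Mirror descent \cite{KM} &
strong convexity of negative entropy; its duality with smoothness\\[3pt]
This note &
$Z\le1$; $e^{-r}\ge1-r$\\
\bottomrule
\end{tabular}
\end{center}

The original proof is already elementary, and Hoeffding's lemma gives a better
constant, which does not affect the asymptotic bound. What the present proof
removes is the step that the other three routes share: a second-order estimate
of the log-partition function. In exchange it takes one derivative and
integrates a linear function. The decrease in log-loss is expressed exactly as
an integral of the advantage, so the proof loses ground in only one place,
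Observation~\ref{obs:stable}. It also accounts for the square in $\eps^2$. One
factor of $\eps$ is the rate at which the loss falls, and the other is how long
the distinguisher keeps working.

\section*{Broader Impact}
This note reanalyzes an existing algorithm and adds no new capability. Its
likely use is in teaching. The guarantee concerns one oracle on the training
corpus, and should not be read as a guarantee about other tests or unseen text.

\begin{thebibliography}{99}

\bibitem{AGK}
D.~Alvarez-Melis, V.~Garg and A.~T. Kalai.
Why GANs are overkill for NLP. arXiv:2205.09838, 2022.
Published as ``Are GANs overkill for NLP?'', \emph{NeurIPS}, 2022.
Numbering follows the arXiv version.

\bibitem{CV}
X.~Cao and S.~S. Vempala.
Provable long-range benefits of next-token prediction. arXiv:2512.07818, 2025.

\bibitem{CL}
N.~Cesa-Bianchi and G.~Lugosi.
\emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

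\bibitem{CN}
Z.~Cranko and R.~Nock.
Boosted density estimation remastered. \emph{ICML}, 2019. arXiv:1803.08178.

\bibitem{DLLT}
C.~Dwork, D.~Lee, H.~Lin and P.~Tankala.
From pseudorandomness to multi-group fairness and back. \emph{COLT}, 2023.
arXiv:2301.08837.

\bibitem{FS}
Y.~Freund and R.~E. Schapire.
A decision-theoretic generalization of on-line learning and an application to
boosting. \emph{J. Comput. Syst. Sci.} 55(1):119--139, 1997.

\bibitem{GE}
A.~Grover and S.~Ermon.
Boosted generative models. \emph{AAAI}, 2018. arXiv:1702.08484.

\bibitem{KV}
A.~Kalai and S.~Vempala.
Efficient algorithms for online decision problems.
\emph{J. Comput. Syst. Sci.} 71(3):291--307, 2005.

\bibitem{KM}
J.~Kwon and P.~Mertikopoulos.
A continuous-time approach to online optimization.
\emph{J. Dynamics and Games} 4(2):125--148, 2017.
Numbering follows arXiv:1401.6956.

\bibitem{Nesterov}
Y.~Nesterov.
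\emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{Sorin}
S.~Sorin.
Exponential weight algorithm in continuous time.
\emph{Mathematical Programming} 116:513--528, 2009.

\bibitem{TTV}
L.~Trevisan, M.~Tulsiani and S.~Vadhan.
Regularity, boosting, and efficiently simulating every high-entropy
distribution. \emph{CCC}, 2009.

\end{thebibliography}

\appendix
\section{The update in the original pseudocode}\label{app:update}

This appendix concerns the statement of the theorem and is not used in the
proof. The pseudocode in \cite{AGK} writes the update as
$q_t(x)e^{-b_tg_t(x)}$ divided by a sum over $x\in\cS$. Their proof analyzes
the next-token update \eqref{eq:tilt}, as ours does. If the pseudocode were
instead read as reweighting complete sequences, the theorem would be false.

To see this, take $\cV=\{0,1\}$, $N=2$ and $\cS=\{00,10\}$, with $q_0(00)=3/4$
and $q_0(10)=1/4$. Let the oracle always return the function $g$ that equals
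$1$ on the one-token string $0$ and vanishes elsewhere. Its advantage is
$\frac12(\frac34-\frac12)=\frac18$. Since $g$ vanishes on complete sequences
and $q_0$ is supported on $\cS$, a whole-sequence update changes nothing. For
$\eps\le1/8$ the loop would never end.

\end{document}
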